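\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ours}{\textsc{TwoChords}\xspace}

\title{A Memoryless Protocol for Learning Linear Separators\\ on Distributed Planar Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two nodes that hold the two parts of a linearly separable set of labeled points in the plane. Daum\'e, Phillips, Saha and Venkatasubramanian showed that $O(\log 1/\eps)$ communication suffices for the nodes to agree on a linear classifier that errs on at most an $\eps$-fraction of the points. We give a short proof that uses no $\eps$-nets, no reweighting and no region of uncertainty. One node proposes a classifier, the other answers with at most eight points, and the first proposes again. Either the new proposal makes at most half as many mistakes as the old one, or a combination of the two makes none. The reason is found by eliminating one variable from a system of linear inequalities.
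\end{abstract}

%=====================================================================
\section{Introduction}

When training data is split between several locations, the cost of learning includes the cost of moving information between them. \citet{dpsv-a} proposed a model in which this is the only cost and an adversary chooses the split. Their main theorem concerns linear separators in $\R^2$: error $\eps$ can be reached with $O(\log 1/\eps)$ two-way communication, although one-way protocols need $\Omega(1/\eps)$.

Their proof follows the set of points that some future classifier might still get wrong, and shrinks it by geometric pruning. Later proofs replace the geometry by multiplicative weights and the $\eps$-net theorem (see Table~\ref{tab:proofs} and Section~\ref{sec:related}). In this paper we show that it is enough to count the mistakes of the \emph{current} classifier.

\begin{table}[htbp]
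\centering\small
\begin{tabular}{llcl}
{\bf Approach} & {\bf Output} & {\bf Dim.} & {\bf Ingredients of the proof}\\
\hline\hline
\citet{dpsv-a} & linear & $2$ & region of uncertainty, pivoting, median edge\\
\citet{dpsv-b} & vote & $d$ & $\eps$-net theorem, reweighting\\
\citet{bbfm} & vote & $d$ & sample bounds, boosting\\
\citet{klmy} & linear & $d$ & VC theory, boosting, Carath\'eodory\\
\citet{clarkson}, run on a net & linear & $d$ & $\eps$-net theorem, reweighting, LP bases\\
\hline
Theorem~\ref{thm:main} & linear & $2$ & one eliminated variable, a median
\end{tabular}
\caption{Ways to obtain communication logarithmic in $1/\eps$ for noiseless, adversarially split data.}
\label{tab:proofs}
\end{table}

\paragraph{Problem definition.}
Nodes $A$ and $B$ hold finite sets $D_A$ and $D_B$ of labeled points in $\R^2$, and $D=D_A\cup D_B$. Repeated points are counted with multiplicity, and no general position is assumed. We identify the point $(x_1,x_2)$ carrying the label $y\in\{-1,+1\}$ with the vector
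\[
z=y\,(x_1,x_2,1)\in\R^3 .
\]
A \emph{linear classifier} is a nonzero vector $h\in\R^3$, which predicts the sign of $h_1x_1+h_2x_2+h_3$. Thus a vector $h$ is \emph{correct} on $z$ if $h\cdot z>0$, and otherwise makes a \emph{mistake} on $z$. Labels play no further role.

The data is \emph{noiseless}: some classifier $h^*$ is correct on all of $D$. Given $0<\eps<1$, both nodes must end up with one linear classifier that has \emph{$\eps$-error}, meaning at most $\eps|D|$ mistakes on $D$. As in \citet{dpsv-a}, sending a point, a direction or a classifier costs $O(1)$.

\paragraph{Technical contributions.}
Section~\ref{sec:protocol} describes a deterministic protocol, \ours, in which a single classifier is all that passes from one round to the next. Section~\ref{sec:analysis} proves that it finds an $\eps$-error linear classifier within $\lceil\log_2(1/\eps)\rceil$ rounds of constant cost. This is the full guarantee of the main theorem of \citet[Section~5.4]{dpsv-a}, in the same model. We reach it by changing the protocol, and we do not reanalyze their rule for choosing points. The two sections rely on no outside result. Section~\ref{sec:multi} derives their $O(k^2\log 1/\eps)$ bound for $k$ nodes as a consequence.

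%=====================================================================
\section{A \emph{Two-way} Two-Party Protocol for Linear Separators}
\label{sec:protocol}

\subsection{Algorithm Overview}

The following picture motivates the protocol, but the proof does not use it. Suppose that all points of $A$ have the same label. The mistakes of a classifier $f$ proposed by $B$ then occupy a cap of $A$'s convex hull, cut off by a chord. If $B$'s next proposal $g$ is correct at both ends of this chord, its own cap lies on one side of the chord. When the two caps are on opposite sides, some average of $f$ and $g$ makes no mistake. Otherwise the new cap is inside the old one, and a second chord, which bisects the old mistakes, confines it to one half.

\subsection{The Algorithm}

\paragraph{Definitions and notation.}
Let $M(h)=\{z\in D_A: h\cdot z\le 0\}$ be the set of mistakes of $h$ on $D_A$. A nonzero vector $v$ \emph{bisects} a set if each of the open halfspaces $v\cdot z>0$ and $v\cdot z<0$ contains at most half of it. Each nonzero vector $v$ has a set $S(v)\subseteq D_A$ of at most four \emph{support points}, defined in Section~\ref{sec:support}. The protocol is Algorithm~\ref{alg:main}, and a \emph{round} is one pass through its loop.

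\begin{algorithm}[htbp]
\caption{\ours}
\label{alg:main}
\begin{algorithmic}
\STATE $B$ sends any classifier $f$ that is correct on $D_B$;
\WHILE{$|M(f)|>\eps|D_A|$}
  \STATE \textbf{$A$'s move:} choose $v$ bisecting $M(f)$; send $S=S(f)\cup S(v)$;
  \STATE \textbf{$B$'s move:} send any classifier $g$ that is correct on $D_B\cup S$;
  \IF{$g+\lambda f$ is correct on $D_A$ for some $\lambda\ge0$}
    \STATE $A$ announces $g+\lambda f$, and the protocol stops (\emph{early termination});
  \ENDIF
  \STATE $f:=g$;
\ENDWHILE
\STATE $A$ announces $f$.
\end{algorithmic}
\end{algorithm}

\subsection{Choice of Support Points}
\label{sec:support}

Node $A$ privately picks a classifier $e$ that is correct on $D_A$.

\paragraph{The bisector.}
Let $u$ be any vector that is not a multiple of $e$, and let $t$ be a median of the ratios $(u\cdot z)/(e\cdot z)$ over $z\in M(f)$. Since every denominator is positive, $v=u-te$ bisects $M(f)$.

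\paragraph{The support points.}
Given any $v\ne0$, scale each $z\in D_A$ by a positive factor so that $v\cdot z\in\{-1,0,1\}$. This does not change which vectors are correct on $z$. Call the three resulting classes $Z_-$, $Z_0$ and $Z_+$, and put
\[
W(v)=Z_0\cup\{p+q:\ p\in Z_+,\ q\in Z_-\}.
\]
This finite set lies in the open half-plane $\{w: v\cdot w=0,\ e\cdot w>0\}$, so we can sort it by angle. Let $w_1$ and $w_2$ be its first and last vectors; they are the ends of the chord in the overview. Each is built from at most two points of $D_A$, and these points form $S(v)$. If $W(v)$ is empty, so is $S(v)$.

%=====================================================================
\section{Analysis of \ours}
\label{sec:analysis}

\subsection{Structural Analysis}

We prove one property of support points and apply it twice.

\begin{lemma}
\label{lem:chord}
If $v\neq0$ and $g$ is correct on $S(v)$, then $g+\lambda v$ is correct on all of $D_A$ for some $\lambda\in\R$.
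\end{lemma}

\begin{proof}
The vector $g$ is correct on $w_1$ and $w_2$. Every vector of $W(v)$ is a nonzero nonnegative combination of these two, so $g$ is correct on $W(v)$. (This holds vacuously if $W(v)$ is empty.) That is, $g$ is correct on $Z_0$, and $-g\cdot p<g\cdot q$ for all $p\in Z_+$ and $q\in Z_-$. As these sets are finite, there is a $\lambda$ with
\[
-g\cdot p<\lambda\quad\text{for all }p\in Z_+,
\qquad
\lambda<g\cdot q\quad\text{for all }q\in Z_- .
\]
These inequalities say that $g+\lambda v$ is correct on $Z_+$ and on $Z_-$. On $Z_0$ it agrees with $g$.
\end{proof}

\begin{lemma}
\label{lem:halve}
In a round without early termination, $|M(g)|\le|M(f)|/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chord} there are $\lambda,\mu\in\R$ such that $g+\lambda f$ and $g+\mu v$ are both correct on $D_A$. Since the protocol did not stop, $\lambda<0$. Every $z\in M(g)$ has $g\cdot z\le0$, and therefore
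\[
\lambda\,(f\cdot z)>0\qquad\text{and}\qquad\mu\,(v\cdot z)>0 .
\]
The first inequality gives $M(g)\subseteq M(f)$. The second places all of $M(g)$ strictly on one side of the plane $v\cdot z=0$, and that side contains at most half of $M(f)$.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}
\label{thm:main}
For every noiseless input in $\R^2$, \ours stops within $\lceil\log_2(1/\eps)\rceil$ rounds and uses $O(\log 1/\eps)$ communication. Its output is a linear classifier with no mistakes on $D_B$ and at most $\eps|D_A|$ mistakes on $D_A$.
\end{theorem}

\begin{proof}
Node $B$ always has a move, because $h^*$ is one. All its proposals are correct on $D_B$, and hence so is $g+\lambda f$ for $\lambda\ge0$. So either exit gives a classifier with the stated accuracy. By Lemma~\ref{lem:halve}, after $r$ rounds without early termination we have $|M(f)|\le2^{-r}|D_A|$, which bounds the number of rounds. A round costs at most eight points and one classifier, and the first and last messages cost one classifier each.
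\end{proof}

The theorem does not depend on our conventions for messages or for classifiers; see Appendix~\ref{app:conventions}.

%=====================================================================
\section{\emph{Multiparty}}
\label{sec:multi}

Now let the noiseless set $D$ be split into $D_1,\dots,D_k$, held by nodes $P_1,\dots,P_k$. Because $B$ may answer with \emph{any} consistent classifier, a group of nodes can play its role, absorbing the points of $S$ one at a time. The absorbing step is the one used in incremental linear programming \citep{seidel}.

\begin{lemma}
\label{lem:insert}
Let $Y\subseteq D$ be spread over at most $k$ nodes. Suppose a coordinator knows a point $z\in D$ and a classifier $h$ that is correct on $Y$. Then it can find a classifier that is correct on $Y\cup\{z\}$ with $O(k)$ communication.
\end{lemma}

\begin{proof}
If $h\cdot z>0$, keep $h$. Otherwise the segment from $h$ to $h^*$ contains a vector $h'$ of the plane $z^\perp$, and $h'$ is correct on $Y$. The orthogonal projections of the points of $Y$ to $z^\perp$ therefore lie in an open half-plane. The coordinator broadcasts $z$, and each node returns the at most two of its points of $Y$ whose projections are extreme in angle. The coordinator picks $w\in z^\perp$ that is correct on the returned points; $h'$ shows that this is possible. A vector of $z^\perp$ has the same inner product with a point as with its projection, so $w$ is correct on all of $Y$.

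The coordinator broadcasts $w$, and each node returns a $\delta_i>0$ such that $w+\delta z$ is correct on its part of $Y$ for all $0<\delta\le\delta_i$. For $\delta=\min_i\delta_i$, the vector $w+\delta z$ is correct on $Y$, and $(w+\delta z)\cdot z=\delta\|z\|^2>0$.
\end{proof}

\begin{theorem}
\label{thm:multi}
For every noiseless input in $\R^2$, $k$ nodes can deterministically agree on an $\eps$-error linear classifier with $O(k^2\log 1/\eps)$ communication.
\end{theorem}

\begin{proof}
We add the nodes one at a time. After stage $j$, each $P_i$ with $i\le j$ has discarded at most $\eps|D_i|$ points, and all nodes know a classifier $h_j$ that is correct on the set $Y_j$ of points kept by $P_1,\dots,P_j$. In stage $1$, node $P_1$ broadcasts a classifier that is correct on $D_1$.

In stage $j+1$ we run \ours with $D_A=D_{j+1}$, $D_B=Y_j$ and first proposal $h_j$. To make a move of $B$, node $P_{j+1}$ acts as coordinator, starts from $h_j$, and applies Lemma~\ref{lem:insert} to each of the at most eight points of $S$ in turn. By Theorem~\ref{thm:main}, the output $h_{j+1}$ is correct on $Y_j$ and on all but at most $\eps|D_{j+1}|$ points of $D_{j+1}$. Node $P_{j+1}$ discards those points and broadcasts $h_{j+1}$.

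Each stage costs $O(k\log 1/\eps)$. The final classifier $h_k$ errs only on discarded points, of which there are at most $\eps|D|$.
\end{proof}

%=====================================================================
\section{Discussion}

\subsection{Comparison with Related Approaches}
\label{sec:related}

\paragraph{Geometric pruning.}
The closest work is \citet{dpsv-a}. The plan of sending a few support points chosen by a median, so that each round either ends early or halves some set, is theirs. Their early termination slides a separator parallel to itself, which in our notation means searching the family $h+\lambda(0,0,1)$. A failure tells the nodes which way to rotate. The analysis must then maintain an interval of directions, certify points as safe for all later rounds, project the other points onto hull edges, interleave the two labels, and treat the two nodes symmetrically. The new step here is to search the family $g+\lambda f$ through two consecutive proposals. A failure now says directly that $M(g)\subseteq M(f)$, and none of that bookkeeping is needed.

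\paragraph{Reweighting.}
The simplest earlier arguments that we know use multiplicative weights. The protocols of \citet{dpsv-b} and \citet{bbfm} send a net or a sample of a reweighted data set in every round. They return a vote of many classifiers, which need not be a linear separator. \citet{klmy} adapt boosting so that the output belongs to the class, for closed classes of finite VC and coVC dimension. One can also obtain a single separator from the reweighting algorithm of \citet{clarkson}, whose distributed form is studied by \citet{akz} and \citet{vww}: running it on an $\eps$-net of $D_A$ turns its $\log|D_A|$ into $\log 1/\eps$. Each of these routes combines a sampling theorem with a potential argument, and our proof needs neither. They do have advantages that ours lacks. They work in every dimension, and the vote of \citet{dpsv-b} has cost linear in $k$. For points from a known finite domain, \citet{bkms} give nearly optimal bounds in bits, using a container lemma and an output that need not be linear.

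\paragraph{Classical ingredients.}
Forming $W(v)$ is one step of Fourier--Motzkin elimination \citep[Section~12.2]{schrijver}. Pruning at a median goes back to the planar linear programming algorithms of \citet{megiddo} and \citet{dyer}, and a hull edge crossing a median line is the ``bridge'' of \citet{ks}. Confining a search to one cap of a convex polygon is also the basis of logarithmic-time intersection tests \citep{cd,bl}. Those tests measure progress in vertices and edges, which gives bounds in terms of the input size.

\subsection{Future Extensions}

\paragraph{Higher dimensions.}
The proof of Theorem~\ref{thm:main} uses the dimension once: $W(v)$ lies in a half-plane, so two of its vectors generate the rest. For points in $\R^3$ the corresponding cone can have arbitrarily many extreme rays. We do not know an equally short argument for that case.

\paragraph{Many nodes.}
Theorem~\ref{thm:multi} is quadratic in $k$ because it reduces the mistakes of one node at a time. It would be interesting to find a version of Lemma~\ref{lem:halve} that serves all nodes at once.

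%=====================================================================
\appendix
\section{Variants of the Model}
\label{app:conventions}

\paragraph{Sending only data points.}
\ours can be run with messages that consist of input points and $O(1)$ bits. Let $Z$ be the set on which $B$'s proposal must be correct. If $Z$ is empty, $B$ uses a classifier fixed in advance. Otherwise $B$ proposes the point $g$ of the convex hull of $Z\subset\R^3$ that is nearest to the origin. It is nonzero because $h^*\cdot g>0$, and by minimality $g\cdot z\ge\|g\|^2>0$ for all $z\in Z$. Moreover $g$ lies in the convex hull of the points of $Z$ on the plane $g\cdot z=\|g\|^2$, and hence in the hull of at most three of them. Node $B$ sends these, and $A$ recovers $g$ as the point of their hull nearest to the origin. At early termination, the admissible values of $\lambda$ form an interval cut out of $[0,\infty)$ by at most two points of $D_A$. Node $A$ sends these, and both nodes select $\lambda$ from the interval by a fixed rule.

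\paragraph{Constant classifiers.}
Our definition admits the classifiers $(0,0,c)$, which predict one label everywhere. If such a classifier is output and an actual line is wanted, the nodes exchange a rightmost point each. A vertical line to the right of these points, suitably oriented, makes the same predictions on $D$.

%=====================================================================
\end{document}
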